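# Multistep Inverse Is All You Need, on the Right Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Ex-BMDP, a small controllable state is hidden in observations that also contain time-correlated noise. AC-State (Lamb et al., 2022) tries to recover this state by predicting an action from the encodings of the current observation and a later one. Levine et al. (2024) showed that, under uniformly random actions, AC-State can need a horizon quadratic in the diameter $D$, and can fail at every horizon on periodic dynamics. They repaired the loss with a latent forward model. We ask whether one can keep the loss and change the actions instead, without looking at the observations.

We construct a *single* action sequence on which AC-State, with a long enough horizon, learns a valid encoder for *every* finite communicating Ex-BMDP. The encoder is minimal whenever the noise is aperiodic. If the noise is absent or can always stay in place, horizon $2D+1$ suffices, and no policy makes $2D-4$ suffice in general. On the same sequence, it is even enough to predict the action from the current observation alone. A randomized variant has a polynomial sample-complexity bound. In contrast, every stationary mixing action process fails on one nine-state example.

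## 1 Introduction

An agent with rich observations usually controls only a small part of what it sees. The Ex-BMDP model (Efroni et al., 2022) describes this part as a finite deterministic system, accompanied by noise that ignores the agent's actions. AC-State is an attractive way to find that system because it solves one supervised problem, whose labels are the agent's own actions.

Levine et al. (2024) found two obstacles: the required horizon can be $\Omega(D^2)$, and periodic dynamics can defeat every horizon. Their method, ACDF, removes the second obstacle. It still needs a quadratic horizon, and its forward loss has *moving targets*, meaning labels that change as the encoder trains. They leave open whether moving targets can be avoided (their Appendix F).

Their counterexamples use uniformly random actions. A policy that behaved differently in every latent state would make action prediction more informative, but running it seems to require the encoder we want to learn. We therefore consider *blind* policies, which choose all actions independently of the environment. **Can a blind policy make the inverse loss correct?** We show that it can:

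- One fixed action sequence works for all finite communicating Ex-BMDPs, with no forward model.
- Repeating random words gives a polynomial finite-sample guarantee for the unchanged AC-State loss, including on periodic dynamics.

We also prove two limits:

- No stationary mixing blind policy works, at any horizon.
- Our horizon $2D+1$ is optimal over *all* policies, up to an additive constant of four.

## 2 Background and Motivating Example

### 2.1 Ex-BMDP Model

The endogenous state, exogenous state and observation evolve as
$$s_{t+1}=T(s_t,a_t),\qquad e_{t+1}\sim\mathcal T_e(\cdot\mid e_t),\qquad x_t\sim\mathcal Q(\cdot\mid s_t,e_t),$$
and $x_t$ determines $(s_t,e_t)$. An encoder is *valid* if it outputs the endogenous state of some such factorization of the observed dynamics. As in Levine et al. (2024), not every pair $(s,e)$ has to occur. A valid encoder is *minimal* if it uses the fewest possible codes.

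We fix a minimal encoder $\phi^*$ and its factorization. All spaces are finite, and there are $A\ge2$ actions. Every endogenous state can reach every other in at most $D$ steps. The exogenous chain is irreducible, with some period $d$. These are the environment assumptions of Levine et al. (2024), restricted to the communicating class that one trajectory sees.

Let $c(e)\in\mathbb Z_d$ be the cyclic class of $e$. The *clocked state* $y_t=(s_t,c(e_t))$ evolves deterministically. Let $\mathcal Y$ be the set of clocked states reachable from $y_0$. It is strongly connected: any walk can be extended to return to its initial $s$, and then repeated $d$ times. Write $D^\dagger$ for its diameter and $\phi^\dagger$ for the encoder $x_t\mapsto y_t$. This encoder is valid, with the same exogenous chain.

If the noise is aperiodic, or more generally if $d$ divides the period of $T$, then $s_t$ determines $c(e_t)$. In that case **$\phi^\dagger=\phi^*$ and $D^\dagger=D$**. Throughout, we identify encoders that differ by renaming codes.

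Finally, let $\kappa$ be the least positive integer such that $\mathcal T_e^k(e\mid e)>0$ for every $e$ and every multiple $k\ge\kappa$ of $d$. If there is no noise, or every noise state has a self-transition, then $\kappa=1$.

### 2.2 AC-State

For a finite set $\mathcal K$ of lags, the empirical loss is
$$\widehat{\mathcal L}(\phi)=\min_f\frac1{|\mathcal K|\,n}\sum_{k\in\mathcal K}\sum_{t=0}^{n-1}-\log f_{a_t}\big(\phi(x_t),\phi(x_{t+k});k\big).\tag{1}$$
The population loss is its limit as $n\to\infty$. AC-State returns a minimizer with the fewest codes. The original method uses $\mathcal K=\{1,\dots,K\}$. We also consider $\mathcal K=\{0\}$, which predicts $a_t$ from $\phi(x_t)$ alone.

Consider the five-state counterexample of Levine et al. (2024). From state $0$, action L starts the cycle $0\to1\to2\to0$, and action R starts the cycle $0\to1'\to2'\to0$. The choice of action has no effect elsewhere. Under uniform actions, AC-State merges states $1$ and $2$.

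Now let the agent start at $0$ and repeat LLR. It takes L at state $1$ and R at state $2$. To predict these actions at lag $0$ or lag $3$, the encoder must separate the two states. The agent has behaved differently in them without observing either one.

However, if the agent restarts this loop many times at uniformly random phases, the differences cancel. We must prevent such cancellation for every pair of states in every environment.

## 3 Guaranteed Learning Without a Forward Model

### 3.1 One Action Sequence Suffices

Theorem B.3 gives a sequence $\mathbf a$ that depends only on the action set. In every Ex-BMDP above, from every initial observation, AC-State trained on $\mathbf a$ almost surely returns $\phi^\dagger$, provided that
$$0\in\mathcal K\qquad\text{or}\qquad\mathcal K=\{1,\dots,K\}\ \text{ with }\ K\ge2D^\dagger+\kappa.\tag{2}$$
When $\phi^\dagger$ is not minimal, a minimal encoder can be computed from its transition table with no further data (Corollary B.4).

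The proof has three ingredients.

- **A different comparison.** The witness argument of Levine et al. (2024) separates states $u$ and $v$ by comparing pairs $(w,u)$ and $(w,v)$. We compare $(u,u)$ with $(v,v)$. Both occur on a loop of length at most $2D^\dagger+1$, even when no witness $w$ exists.
- **Generic weights.** We play every possible loop, for generically chosen fractions of the time. Their effects then cannot cancel.
- **Blind returns.** Between loops, the agent returns to a fixed state that it does not know. It does so by planning in the product of all small automata.

### 3.2 Polynomially Many Steps Suffice

The universal sequence comes with no useful rate. For a finite budget, we use a simpler policy: *draw a random word, repeat it a random number of times, and move on to a new word.*

Theorem C.1 analyzes this policy under aperiodic noise, with a finite encoder class $\Phi$. AC-State achieves error at most $\epsilon$ on every latent state, with probability $1-\delta$. The number of steps is polynomial in $A$, $\log|\Phi|$, $1/\epsilon$, $1/\delta$, the codebook size, the noise mixing time, and the endogenous hitting time under uniform actions. It does not depend on the numbers of observations or exogenous states.

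### 3.3 Why Mixing Policies Are Insufficient

Ordinary temporally correlated exploration, such as sticky actions, cannot replace these constructions. Take the states $\mathbb Z_9$, with one action adding $4$ and the others adding $1$. Under every stationary mixing blind policy, AC-State fails at every horizon (Proposition D.3).

More generally, suppose that a fixed irreducible finite-state blind controller works on all environments with at most $N$ states. Then it must have at least $\exp((1-o(1))\sqrt N)$ states.

### 3.4 The Horizon $2D+1$ Is Nearly Tight

For every $D\ge9$ divisible by three, Proposition D.4 gives a noise-free environment of diameter $D$ on which AC-State fails for all $K\le2D-4$. This holds even for policies that know the true state. In the noise-free setting, the best worst-case horizon is therefore $2D+O(1)$, and a blind policy attains it.

## 4 Related Works

The closest work is Levine et al. (2024). Its quadratic lower bounds are stated for the uniform policy, so our results do not contradict them. The empowerment-based guarantee of Bastankhah et al. (2026, Proposition 5.8) also assumes that any two states have a common ancestor at equal distance. We need no such condition.

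Repeating an action word to revisit latent states without resets is the central idea of STEEL (Levine et al., 2025a), and we borrow it. STEEL chooses words adaptively from a partially learned model and solves a sequence of classification problems. Its sample bound is better than ours and does not involve hitting times. Our contribution is that actions chosen in advance suffice, with the existing AC-State loss. Levine et al. (2025a) note that AC-State and ACDF have no sample-complexity guarantees.

PPE (Efroni et al., 2022) uses open-loop action sequences, but requires resets. CRAFT (Levine et al., 2025b) and CARDPol (2026) learn from differences between state-dependent policies. They assume that such policies are supplied, whereas we create state-dependent behavior blindly.

Our sequence is an opposite extreme to a normal sequence, from which finite automata can select only unbiased subsequences (Agafonov, 1968). The estimation step in Appendix C combines standard blocking (Yu, 1994) with the standard likelihood-to-Hellinger argument (see Agarwal et al., 2020).

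## 5 Limitations and Future Work

Our results are theoretical and assume exact loss minimization. The polynomial in Theorem C.1 has high degree, and hitting times can be exponential in the number of states. We do not know the optimal sample complexity for blind policies, or whether looped data helps neural encoders in practice.

Two qualifications in the main result are unavoidable (Remarks D.5 and D.6). With positive lags only, the horizon must depend on the noise. With periodic noise, no fixed sequence makes lag-zero prediction always return a *minimal* encoder directly.

## References

- V. N. Agafonov (1968). Normal sequences and finite automata. *Dokl. Akad. Nauk SSSR* 179(2).
- A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*.
- M. Bastankhah, S. Broderick, B. Eysenbach (2026). Learning to perceive the world through control. arXiv:2605.30656.
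- CARDPol (2026). Control-centric representation learning using action-free datasets with distinct policies. arXiv:2612.09957.
- Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal, J. Langford (2022). Provable RL with exogenous distractors via multistep inverse dynamics. arXiv:2110.08847.
- A. Lamb et al. (2022). Guaranteed discovery of control-endogenous latent states with multi-step inverse models. arXiv:2207.08229.
- D. Levin, Y. Peres (2017). *Markov Chains and Mixing Times*, second edition.
- A. Levine, P. Stone, A. Zhang (2024). Multistep inverse is not all you need. arXiv:2403.11940.
- A. Levine, P. Stone, A. Zhang (2025a). Learning a fast mixing exogenous block MDP using a single trajectory. arXiv:2410.03016.
- A. Levine, P. Stone, A. Zhang (2025b). Offline action-free learning of Ex-BMDPs by comparing diverse datasets. arXiv:2503.21018.
- B. Yu (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22(1).

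## A Minimizers of the Loss Under Blind Policies

An *automaton* is a finite set with a deterministic transition for each action. Given frequencies or counts $\nu_k(y,a,y')$ of the triples $(y_t,a_t,y_{t+k})$, write
$$\nu_k(y,y')=\sum_a\nu_k(y,a,y'),\qquad\pi_k(a\mid y,y')=\frac{\nu_k(y,a,y')}{\nu_k(y,y')}.$$
For states $u\ne v$ and an action $\alpha$, define the quadratic form
$$F(\nu_k)=\nu_k(u,\alpha,u)\,\nu_k(v,v)-\nu_k(v,\alpha,v)\,\nu_k(u,u).$$
If $F(\nu_k)\ne0$, then $\nu_k(u,u)$ and $\nu_k(v,v)$ are positive, and
$$\pi_k(\alpha\mid u,u)-\pi_k(\alpha\mid v,v)=\frac{F(\nu_k)}{\nu_k(u,u)\,\nu_k(v,v)}\ne0.\tag{3}$$

**Lemma A.1.** *Fix the initial observation and all actions. Suppose the triples $(y_t,a_t,y_{t+k})$ have limiting frequencies $\nu_k$ for each $k\in\mathcal K$. Then, almost surely, the population loss exists and:*

1. *An encoder minimizes it if and only if, at each lag $k\in\mathcal K$, observation pairs of positive frequency that receive the same pair of codes have the same $\pi_k$.*
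2. *If $\phi^\dagger(x)=y$, $\nu_k(y,y)>0$, and either $k=0$ or $k\ge\kappa$, then $(x,x)$ has positive frequency at lag $k$.*

*Proof.* The sequence $y_t$ is deterministic. Fix $x,a,x'$, let $y,y'$ be the clocked states of $x,x'$, and consider the times at which $(y_t,a_t,y_{t+k})=(y,a,y')$. Let $I_t$ indicate that $(x_t,x_{t+k})=(x,x')$. Let $G_k(x,x')$ be the probability of this event when $e_t$ has its stationary distribution conditioned on the cyclic class in $y$. This probability does not depend on $a$.

By the convergence theorem for finite irreducible chains, the expectation of $I_t$ given the history up to time $t-j$ is $G_k+O(\rho^j)$, for some $\rho<1$. So the sum of $I_t-G_k$ over the relevant times $t<n$ has second moment $O(n)$. Chebyshev's inequality and the Borel–Cantelli lemma show that the sum is almost surely $o(n)$ along perfect squares. Its terms are bounded, so this extends to all $n$.

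Thus $(x,a,x')$ has limiting frequency $\nu_k(y,a,y')G_k(x,x')$, and the action distribution given $(x,x')$ is $\pi_k(\cdot\mid y,y')$. The loss (1) is an average of empirical conditional entropies, so it converges. Its excess over the identity encoder's loss is the expected KL divergence from $\pi_k$ to the action distribution given the codes. This proves (1).

For (2), $\nu_k(y,y)>0$ implies $d\mid k$. Hence $G_k(x,x)>0$ in both stated cases. ∎

## B One Action Sequence Yields a Correct Encoder

Let $\omega_1,\omega_2,\dots$ list all eventually periodic infinite action sequences. Running $\omega_i$ from a state $h$ of an automaton gives an eventually periodic trajectory. Write $\nu_k^{h,i}$ for its limiting triple frequencies.

**Lemma B.1.** *There are positive weights $\lambda_i$, summing to one, with the following property. Take any strongly connected automaton, of diameter $\Delta$, and any states $h$ and $u\ne v$. Then there are an action $\alpha$ and an integer $1\le\ell\le2\Delta+1$ such that*
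$$F\Big(\sum_i\lambda_i\nu_k^{h,i}\Big)\ne0\qquad\text{for all }k\in\{0,\ell,2\ell,\dots\}.$$

*Proof.* Take $\lambda_i$ proportional to $2^{-i}\xi_i$, where the $\xi_i$ are independent and uniform on $[1,2]$.

Fix the automaton and $h,u,v$. Follow a shortest path from $u$ to $v$, and call its first action $\alpha$. At $v$, take an action other than $\alpha$. Then follow a shortest path, possibly empty, to $u$. This loop has length $\ell\le2\Delta+1$ and takes exactly one action at $u$ per lap.

Some $\omega_j$ leads from $h$ to $u$ and then repeats the loop forever. If $\ell\mid k$, this run eventually satisfies $y_{t+k}=y_t$. It therefore has $\pi_k(\alpha\mid u,u)=1>\pi_k(\alpha\mid v,v)$, so $F(\nu_k^{h,j})>0$.

Condition on every $\xi_i$ with $i\ne j$. Then $F(\sum_i2^{-i}\xi_i\nu_k^{h,i})$ is a quadratic polynomial in $\xi_j$, with leading coefficient $4^{-j}F(\nu_k^{h,j})\ne0$. It is almost surely nonzero, and normalizing the weights preserves this. There are countably many choices of automaton, $h,u,v$ and $k$, so almost every $\lambda$ works for all of them. ∎

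**Lemma B.2.** *There is a sequence $\mathbf a$ such that, for every automaton and initial state, some state $h$ satisfies the following. For every $k\ge0$, the limiting triple frequencies under $\mathbf a$ are $\sum_i\lambda_i\nu_k^{h,i}$.*

*Proof.* Let $U_m$ be the product of all automata on $\{1,\dots,m'\}$ with $m'\le m$, taking one copy for each initial state. All factors receive the same actions. The state of $U_m$ is a function of the action history, so a blind agent knows it. Call a state *recurrent* if it can be reached again from every state that it reaches. Every state can reach a recurrent state, and successors of recurrent states are recurrent.

For $j\ge1$, let $m(j)$ be the largest $m$ with $|U_m|\le\sqrt j$, and set $m(0)=1$. Since $|U_1|=1$, this is well defined, nondecreasing and unbounded. Fix indices $i(1),i(2),\dots$ in which each $i$ has limiting frequency $\lambda_i$. Round $j$ of $\mathbf a$ has three parts:

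1. Play the first $j$ actions of $\omega_{i(j)}$.
2. Play a shortest word taking $U_{m(j)}$ to a recurrent state.
3. Play a shortest word returning $U_{m(j-1)}$ to its state at the start of the round.

By induction, $U_{m(j-1)}$ starts round $j$ in a recurrent state, so part 3 is possible. Part 3 leaves $U_{m(j)}$ recurrent, which continues the induction. Parts 2 and 3 take at most $2\sqrt j$ steps.

Any fixed automaton, with its initial state, is a factor of $U_{m(j-1)}$ for all large $j$. From some point on, every round therefore starts and ends at the same state $h$.

The first $J$ rounds take $J^2/2+O(J^{3/2})$ steps. By summation by parts, the rounds with index $i$ account for a fraction tending to $\lambda_i$. The triple frequencies within those rounds tend to $\nu_k^{h,i}$. A single unfinished round is a vanishing fraction of the total.

Hence each triple has lower limiting frequency at least $\sum_{i\le I}\lambda_i\nu_k^{h,i}$ for every $I$, and so at least the full sum. These lower bounds add up to one over the finitely many triples, so the frequencies converge to them. ∎

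**Theorem B.3.** *Run $\mathbf a$ in any Ex-BMDP of Section 2.1, from any initial observation, and let $\mathcal K$ satisfy (2). Almost surely, $\phi$ minimizes the population loss if and only if $\phi(x)$ determines $\phi^\dagger(x)$. In particular, AC-State returns $\phi^\dagger$.*

*Proof.* Lemma B.2, applied to $\mathcal Y$, gives the frequencies needed for Lemma A.1. By that lemma, any encoder that determines $\phi^\dagger$ is a minimizer.

Conversely, suppose $\phi(x)=\phi(\tilde x)$, while $u=\phi^\dagger(x)$ and $v=\phi^\dagger(\tilde x)$ differ. Take $\ell$ from Lemma B.1. If $0\in\mathcal K$, let $k=0$. Otherwise, let $k$ be the least multiple of $\ell$ that is at least $\kappa$. Then $k\le\kappa+2D^\dagger$, so $k\in\mathcal K$.

By Lemma B.1 and (3), both $(u,u)$ and $(v,v)$ have positive frequency at lag $k$, with different action distributions. By Lemma A.1(2), the same holds for $(x,x)$ and $(\tilde x,\tilde x)$. These pairs receive identical codes, so $\phi$ is not a minimizer. ∎

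**Corollary B.4.** *The same data determine a minimal valid encoder.*

*Proof.* Each transition of $\mathcal Y$ lies on a cycle, and so has positive frequency. The table of $\mathcal Y$ can therefore be read from the encoded trajectory.

Consider the ACDF population loss under uniform actions, with horizon $2(D^\dagger)^2+D^\dagger\ge2D^2+D$. Levine et al. (2024, Theorem E.2) prove that $\phi^*$ minimizes this loss and that all its minimizers are valid. For an encoder $\psi\circ\phi^\dagger$, the loss can be computed from $\psi$ and the table. Since $\phi^*$ has this form, a minimizing $\psi$ with the fewest codes gives a minimal valid encoder. ∎

## C A Finite-Sample Guarantee

Assume that the exogenous chain is aperiodic, and let the integer $\tau\ge1$ bound its mixing time. After $j\tau$ steps it is then within $2^{-j}$ of stationarity in total variation (Levin and Peres, 2017). Let $H$ bound the expected first positive hitting time of any endogenous state from any endogenous state, under uniform actions. Let $\Phi$ be a finite class of encoders into $\{1,\dots,N\}$ that contains $\phi^*$.

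For $\epsilon,\delta\in(0,1)$, set
$$L=\lceil6(A+1)H\rceil,\qquad R=\lceil2(A+1)L\log(3N^2/\delta)\rceil,\qquad\eta=\frac{\delta}{18N^2},\qquad\gamma=\Big(\frac\eta{RL}\Big)^2,$$
$$\epsilon_1=\Big(\frac\epsilon{2N}\Big)^2,\qquad k_0=\tau\lceil\log_2(1/\epsilon_1)\rceil,\qquad K=L+k_0.$$
For a positive integer $r$, also set
$$\bar n=2rRL,\qquad m=\tau\lceil\log_2(3K\bar n/\delta)\rceil,\qquad B=K+m,$$
$$M=|\Phi|(\bar n^2+1)^{N^2A},\qquad\beta=2B\log(3BKM/\delta)+2\sqrt A.$$
Choose the least $r$ with $r\ge16K\beta/(\gamma^2\epsilon_1)$. Because $\beta$ grows only as $\log^2r$, this $r$ is polynomial in the parameters. It satisfies $r\ge2K$ and $\eta r\ge1$.

**Policy.** Fix an action $\alpha$, and play it $m$ times as a burn-in. Then play $R$ independent rounds. In round $i$, draw a length uniformly from $\{1,\dots,L\}$ and a uniform word $w_i$ of that length. Repeat $w_i$ exactly $r_i$ times, where $r_i$ is independent and uniform on $\{r+1,\dots,2r\}$. These rounds supply the $n\le\bar n$ time steps in (1). Finally, play $\alpha$ another $K$ times so that every $x_{t+k}$ exists.

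**Theorem C.1.** *Let $\mathcal K$ be $\{0\}$ or $\{1,\dots,K\}$. Among encoders in $\Phi$ whose empirical loss is within $\beta/n$ of the minimum over $\Phi$, let $\hat\phi$ have the fewest codes. With probability at least $1-\delta$, there is a bijection $\sigma$ from its codes to the endogenous states such that, for every $s$,*
$$\Pr\big[\sigma(\hat\phi(x))\ne s\big]\le\epsilon,\qquad x\sim\mathcal Q(\cdot\mid s,e),\quad e\text{ stationary}.$$
*The trajectory length is polynomial in $H,N,A,\tau,\log|\Phi|,1/\epsilon$ and $1/\delta$.*

*Proof.* Condition on the initial state. We first show that the actions separate every pair of states, and then that the encoder must detect this separation.

**(1) Each pair of states has a separating loop.** Fix $u\ne v$. For a finite walk, let $X_1$ and $X_2$ count how often it takes $\alpha$ and other actions at $u$. Define $Z_1,Z_2$ likewise at $v$. Call a round *good* if one pass through its word returns to the round's initial state and has $X_1Z_2-X_2Z_1\ne0$.

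Condition on the earlier rounds, and let $z$ be the current state. Generate the word as a prefix of an infinite uniform action sequence. Follow this sequence until it first visits $u$, then until it visits $v$, and then for a positive time until it visits $z$. The three pieces are independent, and their total length $t_*$ has mean at most $3H$.

Condition on the first and third pieces. They determine $(Z_1,Z_2)\ne(0,0)$. If one of $Z_1,Z_2$ is zero, a suitable first action in the middle piece forces $X_1Z_2-X_2Z_1\ne0$. This has probability at least $1/A$.

Otherwise, write $X_1Z_2-X_2Z_1=W-b$, where $b$ is fixed and $W$ is the middle piece's contribution. Each visit to $u$ adds $Z_2>0$ or $-Z_1<0$ to $W$. Put $\rho=\Pr[W=b]$, and choose an action whose increment $g$ differs from $b$. Suppose this action is taken first.

- If the walk reaches $v$ before returning to $u$, then $W=g\ne b$.
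- If it returns to $u$ first, then $W=g+W'$, where $W'$ is a fresh copy of $W$. With probability $\rho$ we have $W'=b$, and then $W\ne b$.

Thus $1-\rho\ge\rho/A$, which gives $1-\rho\ge1/(A+1)$.

By Markov's inequality, $\Pr[t_*>L]\le1/(2(A+1))$. When $t_*\le L$, the independently drawn word length equals $t_*$ with probability $1/L$. So each round is good with conditional probability at least $1/(2(A+1)L)$. By the choice of $R$, every pair has a good round, except with probability $\delta/6$.

**(2) The other rounds do not cancel this loop.** Let $i$ be the first good round for $u,v$. Take $k=0$ if $\mathcal K=\{0\}$. Otherwise, take the least multiple of $|w_i|$ that is at least $k_0$. Then $k\in\mathcal K$. From now on, $\nu_k$ and $\pi_k$ refer to empirical counts.

The event that $i$ is the first good round does not depend on $r_i$. Condition on all the policy's other random choices. Since the loop is closed, changing $r_i$ does not change the walks in other rounds. Once there are at least $K$ laps, inserting another lap adds exactly the loop's cyclic lag-$k$ triples to the counts.

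Consequently $\nu_k$ is affine in $r_i$, and
$$\nu_k(u,u),\ \nu_k(v,v)\ \ge\ r-K\ \ge\ r/2.\tag{4}$$
Moreover, $F(\nu_k)$ is a quadratic in $r_i$ whose leading coefficient is the nonzero integer $X_1Z_2-X_2Z_1$. If $|F(\nu_k)|<(\eta r)^2$, then $r_i$ lies within $\eta r$ of one of its two complex roots. At most $2(2\eta r+1)\le6\eta r$ integers do so, and this event has probability at most $6\eta$.

We have $\nu_k(u,u)\nu_k(v,v)\le(\bar n/2)^2$. By (3) and a union bound, except with a further probability $\delta/6$, every pair has a lag as above satisfying (4) and
$$|\pi_k(\alpha\mid u,u)-\pi_k(\alpha\mid v,v)|\ge\gamma.\tag{5}$$

**(3) Low loss implies accurate predictions.** Now condition on all actions. Let $\Pi_k^{s,s'}$ be the law of two observations $k$ steps apart, with endogenous states $s,s'$ and stationary noise. Write $\mathsf h^2(p,q)=1-\sum_a\sqrt{p_aq_a}$, and define
$$E_k(\phi,f)=\sum_{s,s'}\nu_k(s,s')\,\mathbb E_{\Pi_k^{s,s'}}\,\mathsf h^2\big(f(\phi(x),\phi(x');k),\ \pi_k(\cdot\mid s,s')\big).$$

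For each lag, split the times into $B$ residue classes. Within a class, the windows $[t,t+k]$ are at least $m$ steps apart. Their observation pairs can thus be coupled to independent draws from the laws $\Pi_k^{s_t,s_{t+k}}$, with failure probability at most $2^{-m/\tau}$ per window. Summed over all classes and lags, this costs at most $\delta/3$.

Round the entries of $f$ up to multiples of $\bar n^{-2}$, obtaining $\tilde f$. At each lag there are at most $M$ pairs $(\phi,\tilde f)$. For one such pair, put
$$V_t=\sqrt{\frac{\tilde f_{a_t}(\phi(x_t),\phi(x_{t+k});k)}{\pi_k(a_t\mid s_t,s_{t+k})}}.$$
For the independent draws in one class, $\mathbb E\prod V_t\le\exp\sum(\mathbb EV_t-1)$. Apply Markov's inequality and a union bound over pairs, classes and lags. Except with a further probability $\delta/3$, every class satisfies
$$\sum\log V_t\le\sum(\mathbb EV_t-1)+\log(3BKM/\delta).$$

Because $\pi_k$ is the exact empirical action distribution,
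$$\sum_{t<n}(\mathbb EV_t-1)=\sum_{s,s'}\nu_k(s,s')\,\mathbb E\Big[\sum_a\sqrt{\tilde f_a\,\pi_k(a\mid s,s')}-1\Big]\le-E_k(\phi,f)+\sqrt A.$$
The last step uses $\sqrt{\tilde f_a}\le\sqrt{f_a}+1/\bar n$. Now sum over classes and lags, and use $f\le\tilde f$. For every $\phi$ and its optimal predictor $f$, we obtain
$$|\mathcal K|\,n\big(\widehat{\mathcal L}(\phi)-\widehat{\mathcal L}(\phi^*)\big)\ge2\sum_{k\in\mathcal K}E_k(\phi,f)-|\mathcal K|\beta.$$
Hence $\phi^*$ is within the tolerance $\beta/n$, and $\hat\phi$ has no more codes than $\phi^*$. Also, the optimal predictor $\hat f$ for $\hat\phi$ satisfies $\sum_kE_k(\hat\phi,\hat f)\le K\beta$.

**(4) Accurate predictions identify the state.** Fix $u\ne v$ and their lag $k$. For $s\in\{u,v\}$, let $C_s$ be the set of code pairs on which $|\hat f_\alpha-\pi_k(\alpha\mid s,s)|<\gamma/2$. By (5), $C_u$ and $C_v$ are disjoint.

Since $\mathsf h^2\ge\mathrm{TV}^2/2$, each pair outside $C_s$ has $\mathsf h^2\ge\gamma^2/8$. By (4), the probability under $\Pi_k^{s,s}$ of falling outside $C_s$ is at most $16K\beta/(r\gamma^2)\le\epsilon_1$.

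Let $P_s$ be the law of $\hat\phi(x)$ in state $s$, and put $o(u,v)=\sum_z\min(P_u(z),P_v(z))$. If $k=0$, then $o(u,v)\le2\epsilon_1$. If $k\ge k_0$, the law of the code pair is within $\epsilon_1$ of $P_s\otimes P_s$, so
$$o(u,v)^2\le\sum_{z,z'}\min\big(P_u(z)P_u(z'),\,P_v(z)P_v(z')\big)\le4\epsilon_1.$$
In both cases, $o(u,v)\le\epsilon/N$.

Let $\sigma(z)$ be a state maximizing $P_s(z)$. Its error in state $u$ is at most $\sum_{v\ne u}o(u,v)\le\epsilon<1$. Thus $\sigma$ is onto, and the bound on the number of codes makes it a bijection. The failure probabilities sum to at most $\delta$. ∎

## D Policies and Horizons That Do Not Work

We regard a strongly connected automaton as a noise-free Ex-BMDP. The first lemma adapts Lemma D.2 of Levine et al. (2024).

**Lemma D.1.** *A valid encoder of a strongly connected automaton is injective on each cyclic class.*

*Proof.* Let $(\psi,\psi_e)$ be a valid factorization. Every $x$ is the certain outcome of some transition, so the emission distribution of $(\psi(x),\psi_e(x))$ is concentrated at $x$. Hence $(\psi,\psi_e)$ is injective.

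The exogenous state also evolves deterministically, and independently of actions. Two states in one cyclic class can be reached from a common state by walks of equal length. They therefore agree under $\psi_e$ and must differ under $\psi$. ∎

**Lemma D.2.** *Suppose every transition increases a phase in $\mathbb Z_p$ by one, where $p$ is odd. Let $u,v$ have different phases, and let $\phi$ merge only these two states. If two distinct state pairs occur at the same lag and receive the same codes, they are $(u,u)$ and $(v,v)$.*

*Proof.* Pairs at the same lag have the same phase difference. Replacing $u$ by $v$ in exactly one position changes this difference. Replacing $(u,v)$ by $(v,u)$ negates a nonzero difference, which changes it because $p$ is odd. Only the stated case remains. ∎

**Proposition D.3.** *Let $p$ be an odd prime. Consider the states $\mathbb Z_{p^2}$, with one action adding $1+p$ and the others adding $1$. Suppose the blind action process is stationary and is ergodic under the $p$-step shift. Then AC-State almost surely returns an invalid encoder, for every finite lag set.*

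*Proof.* Let $S$ be the shift on action sequences, and let $g(\omega)\in\{1,1+p\}$ be the increment of the first action of $\omega$. We claim that
$$(\omega,s)\mapsto(S\omega,\ s+g(\omega))$$
is ergodic when $s$ is uniform and independent of $\omega$.

Expand a bounded invariant function as $\sum_\chi b_\chi(\omega)\chi(s)$, over the characters of $\mathbb Z_{p^2}$. Invariance gives $b_\chi(S\omega)\chi(g(\omega))=b_\chi(\omega)$. For trivial $\chi$, the coefficient is therefore constant.

For nontrivial $\chi$, choose $j\in\{1,p\}$ so that $\chi^j$ has order $p$. Then $\chi^j(g(\omega))$ is a constant $p$-th root of unity $\zeta\ne1$, and $b_\chi^j\circ S=\zeta^{-1}b_\chi^j$. So $b_\chi^j$ is invariant under $S^p$, hence constant, and hence zero. This proves the claim.

By the ergodic theorem, from every initial state, the limiting triple frequencies are almost surely invariant under translating states. In particular, $(0,0)$ and $(1,1)$ have the same action distribution at every lag where they occur. By Lemmas D.2 and A.1, with phase $s\bmod p$, merging $0$ and $1$ minimizes the loss. AC-State thus returns fewer than $p^2$ codes.

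However, every valid encoder $\psi$ is injective. Suppose $\psi(s)=\psi(s+b)$ with $b\ne0$. Determinism of the encoded dynamics extends this equality to all $s$. Since $p$ is a multiple of $b$ in $\mathbb Z_{p^2}$, we get $\psi(0)=\psi(p)$. These states are both successors of $-1$, contradicting Lemma D.1. ∎

Every stationary mixing process satisfies the hypothesis with $p=3$. Actions that are a function of an irreducible finite Markov chain satisfy it whenever $p$ does not divide the chain's period. If such a controller works on all environments with at most $N$ states, its period is divisible by every odd prime up to $\sqrt N$. The prime number theorem then gives the bound in Section 3.3.

**Proposition D.4.** *For every $D\ge9$ divisible by three, there is a noise-free Ex-BMDP of diameter $D$ on which AC-State with lags $1,\dots,K$ returns an invalid encoder whenever $K\le2D-4$, under every behavior policy.*

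*Proof.* At a state $w$, one action starts the path $w\to u\to z$. The other actions start the path
$$w\to v_1\to v_2\to v_3\to v_4\to z.$$
A path of $D-5$ edges leads from $z$ back to $w$. The choice of action matters only at $w$.

The two cycles have lengths $D-3$ and $D$, so the period is three. The diameter is $D$, attained from $u$ to $v_4$. Put $v=v_2$. The states $u$ and $v$ have phases $1$ and $2$.

A nonempty closed walk shorter than $2D-3$ cannot use both cycles. Its length is therefore $D-3$ or $2D-6$ if it passes through $u$, and $D$ if it passes through $v$. These lengths are distinct. By Lemma D.2, merging $u$ and $v$ loses no information about any pair at a lag from $1$ to $2D-4$. So AC-State returns a non-injective encoder, whatever the data.

It remains to show that a valid encoder $\psi$ is injective. By Lemma D.1, $\psi(u)\ne\psi(v_1)$. Hence $w$ is the only state whose successors have different codes, and no other state shares its code. Suppose two distinct states share a code. They lie in different cyclic classes, again by Lemma D.1. A word taking one of them to $w$ takes the other to a different state with the code of $w$, a contradiction. ∎

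**Remark D.5 (positive lags must depend on the noise).** Fix any $K$. Add to the preceding automaton an irreducible aperiodic noise chain with a state $e_0$ that cannot recur within $K$ steps, and observe $(s,e)$. Let $\phi$ output $s$, except that $\phi(u,e_0)=v$.

At lags $1\le k\le K$, at most one member of a pair is mislabeled. The codes' phase difference minus $k$ is $0$, $1$ or $-1$ modulo three, according to whether neither member, the second or the first is mislabeled. So both endogenous states can be recovered from the codes. Under a blind policy, $\phi$ ties with the true encoder in loss and in number of codes, although its transitions are not deterministic.

**Remark D.6 (the clock cannot always be dropped).** Take two actions, and let the state in $\mathbb Z_2^2$ record the parity of the number of uses of each. Both coordinates are valid encoders (Levine et al., 2024, Appendix C). By Lemma D.1, they are the only minimal ones.

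Suppose a fixed sequence gives all state-action pairs positive limiting frequencies, and lag-zero prediction returns, say, the first coordinate. The empirical policy then depends only on that coordinate. The state frequencies are its unique stationary distribution, so they are invariant under flipping the second coordinate. Now run the same sequence on the two-state automaton consisting of the second coordinate alone. Its states have equal action frequencies, so they are merged, which is invalid by Lemma D.1.
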